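# Minimax rates of bounded additive and interaction models: Boundedness in place of sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional regression when the target is a sum of smooth functions of few features and is bounded by a constant. Raskutti, Wainwright and Yu showed that such a bound invalidates the usual minimax rate of sparse additive models, but they did not determine the correct rate. We determine it up to constants for Sobolev components, at every sparsity level and every strength of dependence between the features. For independent features the rate stops growing once the sparsity passes a threshold. We then show that bounded models with interactions of any fixed order $k$ need no sparsity assumption either. With $n$ samples, $d$ features and $\alpha$-Hölder components, their minimax rate for $k\ge2$ is
$$n^{-2\alpha/((k+1)(2\alpha+k))}+(\log d/n)^{2\alpha/(4\alpha+\lfloor (k+1)^2/4\rfloor)},$$
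up to a power of $\log n$ in the first term. The second term comes from a sharp bound on the number of features needed to approximate such a function.

## 1. Introduction

Additive models, and their extensions by interactions of low order, are a standard way to carry out nonparametric regression with many features. When the number $d$ of features is large, one usually assumes that only $s$ components are nonzero. Following Meier, van de Geer and Bühlmann (2009), the work of Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012) established the squared-error rate $s(a_n^2+b_n^2)$ for additive models with components of smoothness $\alpha$, where
$$a_n:=n^{-\alpha/(2\alpha+1)},\qquad b_n:=\sqrt{\log d/n}.$$
Rates under summability conditions on the components were obtained by Suzuki and Sugiyama (2013), Yuan and Zhou (2016) and Tan and Zhang (2019). Sparse interaction models were treated by Bhattacharya, Fan and Mukherjee (2024).

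In many problems the whole regression function is bounded by a constant, for example because it is a conditional probability. This *global boundedness* is assumed by Koltchinskii and Yuan (2010). Raskutti, Wainwright and Yu (2012, Section 3.5) found that it changes the problem: for $s$ of order $\sqrt n$ or larger, bounded additive functions can be learned faster than the rate above. They proved an upper bound, which grows with $s$, and no lower bound. To our knowledge, the minimax rate has remained unknown.

We find this rate, and we solve the corresponding problem for interactions up to a logarithmic factor. For independent uniform features, the rates are
$$\min\{s(a_n^2+b_n^2),\ a_n+b_n\}\tag{Additive}$$
and
$$n^{-2\alpha/((k+1)(2\alpha+k))}+\Big(\frac{\log d}{n}\Big)^{2\alpha/(4\alpha+q_k)},\qquad q_k:=\Big\lfloor\frac{(k+1)^2}{4}\Big\rfloor.\tag{Order $k\ge2$}$$

The paper makes three contributions.

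(a) For bounded additive models we give matching upper and lower bounds. They also cover dependent features, and they require no restricted eigenvalue condition.

(b) For bounded interaction models we show that a sample size logarithmic in $d$ suffices even if every component is nonzero, and we identify both exponents. Unlike in sparse models, the cost of selecting features depends on the smoothness.

(c) We prove that a bounded function of order $k$ is within squared distance $O(\varepsilon)$ of a function of $O(\varepsilon^{-1-q_k/(2\alpha)})$ features, and that this number is optimal.

Table 1 places these results next to earlier ones.

**Table 1.** *Rates for globally bounded regression functions*

| | Model | Convergence rate | Matching lower bound |
|---|---|---|---|
| Koltchinskii and Yuan (2010) | additive | $s(a_n^2+b_n^2)$ | false for large $s$ |
| Raskutti et al. (2012) | additive | $s^{1/(2\alpha)}\sqrt{\log s/n}+s\log(d/s)/n$ | none |
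| This paper | additive | (Additive) | up to constants |
| This paper | order $k$, no sparsity | (Order $k\ge2$) | up to a power of $\log n$ in the first term |

## 2. Preliminaries

This section defines the models and states the consequence of boundedness on which the upper bounds rest.

### 2.1. Formulation

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ has law $\Pi$ and $Y=f(X)+\xi$. The minimax risk of a class $\mathcal F$ is
$$R(\mathcal F,\Pi):=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|^2,$$
where $\|\cdot\|$ is the norm of $L_2(\Pi)$. The uniform distribution on $[0,1]^d$ is denoted by $\nu$.

A function has *order $k$* if
$$f(x)=\sum_{S\subseteq[d],\,|S|\le k}f_S(x_S),$$
where each $f_S$ is continuous and has Lebesgue integral zero in each of its variables. This is the Hoeffding decomposition. It is unique, and its terms are orthogonal in $L_2(\nu)$. We write $f_j$ for $f_{\{j\}}$. Unless stated otherwise, sums over $S$ run over nonempty sets of size at most $k$.

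### 2.2. Notation and assumptions

**Assumption 1 (Basic assumptions).** The noise $\xi$ is standard normal and independent of $X$. Moreover, $d\ge2$, $\log d\le n$, and $n$ exceeds a constant depending on $\alpha$ and $k$.

**Assumption 2 (Global boundedness).** $\|f\|_\infty:=\sup_{x\in[0,1]^d}|f(x)|\le1$.

Both assumptions are in force throughout. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $k$.

For $\alpha>1/2$, let $\mathcal H$ be the Sobolev space $H^\alpha[0,1]$, which is a reproducing kernel Hilbert space. We use two classical facts [Birman and Solomjak (1967), Edmunds and Triebel (1996)]. The $l$th squared singular value of the embedding $\mathcal H\to L_2[0,1]$ is $O(l^{-2\alpha})$. The unit ball of $\mathcal H$ has metric entropy $O(u^{-1/\alpha})$ at scale $u$ in the sup-norm. For $1\le s\le d$, the additive class is
$$\mathcal A_s:=\{f\text{ of order }1:\ \|f\|_\infty\le1,\ \max_j\|f_j\|_{\mathcal H}\le1,\ \#\{j:f_j\ne0\}\le s\}.$$

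For $\alpha>0$, put $\underline\alpha=\lceil\alpha\rceil-1$. We write $\|g\|_{C^\alpha}\le1$ if the partial derivatives of $g$ of order at most $\underline\alpha$ are bounded by one, and those of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-Hölder with constant one. The interaction class is
$$\mathcal I_k:=\{f\text{ of order }k:\ \|f\|_\infty\le1,\ \max_S\|f_S\|_{C^\alpha}\le1\}.$$
It places no restriction on the number of nonzero components.

For additive models we allow the following dependence between features.

**Assumption 3 (Dependence assumption).** The marginals of $\Pi$ are uniform, and for some $\Lambda\ge1$ and all centered $h_j\in L_2[0,1]$,
$$\Big\|\sum_jh_j(x_j)\Big\|^2\le\Lambda\sum_j\|h_j\|^2.$$

Let $\mathcal D(\Lambda)$ be the set of such laws. We have $\nu\in\mathcal D(1)$, and $\mathcal D(d)$ contains every law with uniform marginals. For a Gaussian copula one can take $\Lambda$ to be the largest eigenvalue of the latent correlation matrix [Guo and Zhang (2022)].

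A bounded additive function satisfies
$$\sum_j\|f_j\|_\infty\le\sum_j(\max f_j-\min f_j)=\max f-\min f\le2.\tag{1}$$
To extend this to interactions, define
$$\sigma_i(x):=\Big(\sum_{S\ni i}f_S(x_S)^2\Big)^{1/2},\qquad\sigma_i^*(x):=\max_{x_i\in[0,1]}\sigma_i(x).$$

**Lemma 1.** *If $f$ has order $k$ and $\|f\|_\infty\le1$, then for every $x$,*
$$\sum_{i=1}^d\sigma_i^*(x)\le K:=k\,30^k.$$

The proof is in Appendix A. The lemma is a version, for product spaces, of the Littlewood-type mixed-norm inequalities behind the Bohnenblust–Hille inequality [see Defant, Mastyło and Pérez (2019)]. Attaching random signs to Hoeffding components is an idea of Bourgain (1980). Related bounds on the Boolean cube are due to Bačkurs and Bavarian (2014) and Filmus et al. (2016).

## 3. Convergence rate analysis

We now state the main results. The upper bounds are proved in Appendices B and C, and the lower bounds in Appendix D.

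### 3.1. Minimax rate of bounded additive models

**Theorem 2 (Additive models).** *Let $\alpha>1/2$. For all $1\le s\le d$ and $\Lambda\ge1$,*
$$\sup_{\Pi\in\mathcal D(\Lambda)}R(\mathcal A_s,\Pi)\asymp\min\Big\{sa_n^2,\ \frac{s^{1/(2\alpha)}}{\sqrt n},\ \Lambda^{1/(2\alpha+1)}a_n,\ 1\Big\}+\min\{sb_n^2,\ b_n\}.\tag{2}$$
*For $\Lambda=1$, the lower bound holds with $\Pi=\nu$.*

The identity $s^{1/(2\alpha)}/\sqrt n=a_n(sa_n)^{1/(2\alpha)}$ shows that this term lies between $sa_n^2$ and $a_n$. This gives the rate for independent features.

**Corollary 3.** $R(\mathcal A_s,\nu)\asymp\min\{s(a_n^2+b_n^2),\ a_n+b_n\}$.

There are thus two regimes.

(i) ($s\le1/(a_n+b_n)$). The usual sparse rate is correct, whatever the dependence.

(ii) ($s>1/(a_n+b_n)$). For independent features, further components cost nothing, and the rate is $a_n+b_n$ even for $s=d$. For dependent features the rate continues to grow with $s$, until it reaches a ceiling set by $\Lambda$.

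### 3.2. Minimax rate of bounded interaction models

For $k\ge2$, let
$$\gamma_1:=\frac{2\alpha}{(k+1)(2\alpha+k)},\qquad\gamma_2:=\frac{2\alpha}{4\alpha+q_k}.$$
Note that $\gamma_1<\gamma_2$ and $q_k=\max_{0\le r\le k-1}r(k+1-r)$.

**Theorem 4 (Interaction models).** *Let $\alpha>0$, $k\ge2$ and $d\ge\sqrt n$. Then*
$$\frac{n^{-\gamma_1}}{(\log n)^{k/(k+1)}}+\Big(\frac{\log d}n\Big)^{\gamma_2}\lesssim R(\mathcal I_k,\nu)\lesssim\Big(\frac{\log n}n\Big)^{\gamma_1}+\Big(\frac{\log d}n\Big)^{\gamma_2}.\tag{3}$$

For example, bounded models with Lipschitz pairwise interactions have the rate $n^{-1/6}+(\log d/n)^{1/3}$, up to a logarithm in the first term.

The first term of (3) is the $(k+1)$th root of the rate for a single $k$-variate component. The second term is the cost of finding the features that matter. Their number is given by the next theorem.

**Theorem 5 (Number of relevant features).** *Let $\alpha>0$, $k\ge2$, $f\in\mathcal I_k$ and $0<\varepsilon\le1$. There is a set $V\subseteq[d]$ such that, in $L_2(\nu)$,*
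$$|V|\le C\varepsilon^{-1-q_k/(2\alpha)},\qquad\big\|f-\mathrm E[f\mid X_V]\big\|^2\le C\varepsilon.$$
*Conversely, if $d\ge C\varepsilon^{-1-q_k/(2\alpha)}$, then some $f\in\mathcal I_k$ has squared distance at least $c\varepsilon$ from every function of at most $c\varepsilon^{-1-q_k/(2\alpha)}$ features.*

The exponent has the following interpretation. By Lemma 1, only $O(1/\varepsilon)$ features matter at any one point. However, $r$ features can act as an address that decides which other features matter. The remaining $k-r$ places of an interaction can carry components of height $\varepsilon^{(k+1-r)/2}$. Smoothness then permits $\varepsilon^{-r(k+1-r)/(2\alpha)}$ different addresses, and the worst choice of $r$ gives $q_k$.

## 4. Estimators and selection by validation

We describe the procedures behind the upper bounds. The three statements of this section are proved in Appendix C.

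For additive models and $t\ge1$, let $\hat f_t$ be the least squares estimator over the convex set
$$\mathcal G_t:=\Big\{g_0+\sum_jg_j(x_j):\ |g_0|\le1,\ \sum_j\big(\|g_j\|_\infty+t^{-1}\|g_j\|_{\mathcal H}\big)\le4\Big\}.$$
This is the mixed regularizer of Koltchinskii and Yuan (2010), with the sup-norm in place of the empirical norm. As in Suzuki and Sugiyama (2013), the ratio of the two norms is tuned to the size of the target class.

**Proposition 6.** *For $\Pi\in\mathcal D(\Lambda)$ and $f\in\mathcal A_s$,*
$$\mathrm E\|\hat f_t-f\|^2\lesssim\frac\Lambda t\,1\{t<s\}+\sqrt{\frac{t^{1/\alpha}+\log d}{n}}.$$

For interaction models we threshold local coefficients. Fix a set $V$ of $D\ge1$ features, and put
$$m=\big\lceil(n/\log(Dn))^{1/(2\alpha+k)}\big\rceil,\qquad\zeta=C_1\sqrt{\log(Dn)/n},$$
where $C_1$ is a large constant. For $S\subseteq V$, divide $[0,1]^S$ into cubes of side $1/m$. On each cube take an $L_2$-orthonormal basis of the polynomials of degree at most $\underline\alpha$, extended by zero.

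For a basis function $\psi$, let $\psi^\circ$ be its orthogonal projection onto the functions of $x_S$ that have integral zero in each variable. Under $\nu$,
$$\theta_\psi:=\langle f_S,\psi\rangle=\mathrm E[Y\psi^\circ(X_S)].$$
Estimate this mean by a median of means $\tilde\theta_\psi$, and set $\hat\theta_\psi=\tilde\theta_\psi1\{|\tilde\theta_\psi|>2\zeta\}$. The estimator $\check f_V$ is $\bar Y+\sum_\psi\hat\theta_\psi\psi^\circ$, clipped to $[-1,1]$.

**Proposition 7.** *For $\Pi=\nu$ and $f\in\mathcal I_k$,*
$$\mathrm E\|\check f_V-f\|^2\lesssim\Big(\frac{\log(Dn)}{n}\Big)^{\gamma_1}+\big\|f-\mathrm E[f\mid X_V]\big\|^2.$$

With $V=[d]$, this estimator takes time polynomial in $n$ and $d^k$. It is minimax up to logarithms whenever $d$ is polynomial in $n$.

For larger $d$, we compute $\check f_V$ on half of the sample for every $V$ of a given size, and choose among these candidates on the other half. Validation of clipped estimators is used in the same way by Steinwart and Christmann (2008, Theorem 7.2) and Suzuki and Sugiyama (2013). We need the following version.

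**Lemma 8.** *Let $g_1,\dots,g_N$ be fixed functions with values in $[-1,1]$. Let $\hat g$ minimize the squared error among them on $n'$ independent samples. Then, for any $\Pi$,*
$$\mathrm E\|\hat g-f\|^2\le4\min_l\|g_l-f\|^2+\frac{16\log N}{n'}.$$

## 5. Comparison with existing bounds

The closest result is Theorem 3 of Raskutti, Wainwright and Yu (2012), shown in Table 1. It assumes independent features. Corollary 3 shows that its growth in $s$ is absent from the true rate. For example, if $\alpha=1$ and $s=d=n$, their bound does not tend to zero, whereas the minimax risk is of order $n^{-1/3}$. Theorem 2 shows that their term $s^{1/(2\alpha)}/\sqrt n$ is the right one for strongly dependent features. It also shows that boundedness already helps beyond $s\asymp1/(a_n+b_n)$, which is of smaller order than $\sqrt n$.

Yuan and Zhou (2016) bound an $\ell_p$ sum of the norms $\|f_j\|_{\mathcal H}$. Global boundedness gives no such bound, since a component can be small and rough. Tan and Zhang (2019) bound the smoothness norms and the $L_2$ norms separately. Their bounds without a compatibility condition, used with smoothness radius $s$, have the same form as the case $t=s$ of Proposition 6. What Theorem 2 adds is the ceiling $\Lambda^{1/(2\alpha+1)}a_n$ and the matching lower bounds for $\mathcal A_s$.

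For interactions, the closest results concern the Boolean cube. Dinur et al. (2007) proved that bounded polynomials of low degree are close to functions of few variables. Eskenazis and Ivanisvili (2022) learned bounded polynomials of degree $k$ at the rate $(\log d/n)^{1/(k+1)}$; see also Eskenazis, Ivanisvili and Streck (2023). Klein et al. (2024) extended this to finite alphabets, with constants that depend on the alphabet. Theorems 4 and 5 treat continuous features and infinite-dimensional components, and they give the optimal exponents. As $\alpha\to\infty$, we have $\gamma_1\to1/(k+1)$ and $\gamma_2\to1/2$.

## 6. Discussion about the role of smoothness

For interactions, smoothness is needed even to obtain a logarithmic dependence on $d$. In the notation of Appendix D with $m=d-1$, consider
$$\sum_{c=1}^{d-1}\omega_c\,\varphi_c(x_1)\varphi(x_{c+1}),\qquad\omega_c\in\{\pm1\}.$$
These functions have order two and are bounded by one. By Lemma 10 and the packing fact that follows it, the risk over their multiples by factors in $[0,1]$ is at least $c\min\{1,d/n\}$.

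Under global boundedness, the eigenvalues of the kernel do not determine the rate. Let $r_l$ be the Rademacher functions, and replace $\mathcal H$ by the space with kernel $\sum_ll^{-2\alpha}r_l(x)r_l(x')$. The sup-norm of an additive function is then the $\ell_1$ norm of its coefficients. Under $\nu$, the coefficients with $l>n^{1/(2\alpha)}$ contribute at most $n^{-1/2}$ to the squared norm, and thresholding the others gives the rate $\sqrt{\log(dn)/n}$. For $d$ polynomial in $n$, this is faster than $a_n$. This is why Theorem 2 is stated for the Sobolev space itself.

## 7. Conclusion

We have determined the minimax rate of globally bounded additive models up to constants, and both exponents of the minimax rate of bounded interaction models. For independent features, boundedness makes a sparsity assumption unnecessary in both cases.

For $k\ge2$, our results assume uniform features and Hölder components, and the power of $\log n$ in the first term of (3) is not determined. We also do not know whether the second term of (3) can be attained without a search over sets of features.

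## Appendix A. Proof of Lemma 1 and a local estimate

**Proof of Lemma 1.** Fix $x$. Let $x_i'$ attain the maximum in $\sigma_i^*(x)$, and let $x^{(i)}$ be $x$ with $x_i$ replaced by $x_i'$.

For $z,u\in[0,1/2]^d$, let $\tilde X$ have independent coordinates. Its $i$th coordinate equals $x_i$ with probability $z_i$, equals $x_i'$ with probability $u_i$, and is uniform otherwise. Write $z_A=\prod_{i\in A}z_i$. Since the components are centered,
$$P(z,u):=\mathrm Ef(\tilde X)=f_\emptyset+\sum_S\sum_{A\subseteq S}z_{S\setminus A}\,u_A\,f_S(x_{S\setminus A},x'_A).$$
This polynomial has degree at most $k$ and is bounded by one on $[0,1/2]^{2d}$. Dilating that cube by five about its center covers $[-1,1]^{2d}$. Chebyshev's extremal inequality, applied on lines through the center, therefore gives $|P|\le T_k(5)\le10^k$ on $[-1,1]^{2d}$.

For $z,u\in\{\pm1\}^d$, Bernstein's inequality bounds the derivative of $t\mapsto P(z,tu)$ at zero by $k10^k$. This derivative is $\sum_iu_iP_i(z)$, where
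$$P_i(z)=\sum_{S\ni i}z_{S\setminus\{i\}}f_S(x^{(i)}).$$
Choosing the signs $u_i$ gives $\sum_i|P_i(z)|\le k10^k$.

Now let $z$ be uniform on $\{\pm1\}^d$. Then $\|P_i\|_2=\sigma_i^*(x)$. Bonami's inequality $\|P_i\|_4\le3^{k/2}\|P_i\|_2$ [O'Donnell (2014), Chapter 9] and Hölder's inequality give $\|P_i\|_1\ge3^{-k}\|P_i\|_2$. Averaging over $z$ proves the lemma. ∎

Write $\operatorname{av}_Q$ for the average over a cube $Q$.

**Lemma 9.** *Let $\|g\|_{C^\alpha}\le1$ on a cube $Q$ of side $h\le1$ and dimension at most $k$. Put $\tau=h^\alpha$. There is a constant $C_0\ge1$ such that:*

(i) *$g$ is uniformly within $C_0\tau$ of a polynomial of degree at most $\underline\alpha$;*

(ii) *$\sup_Q|g|\le C_0(\operatorname{av}_Q|g|+\tau)$;*

(iii) *$\min\{\operatorname{av}_Qg^2,\tau^2\}\le4C_0^2\operatorname{av}_Q\min\{g^2,\tau^2\}$.*

**Proof.** Part (i) is Taylor's theorem. Part (ii) follows from (i), after enlarging $C_0$, because all norms on the polynomials of a fixed degree on the unit cube are equivalent.

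For (iii), let $B=\sup_Q|g|$. If $B\le2C_0\tau$, then $g^2\le4C_0^2\min\{g^2,\tau^2\}$ pointwise. Otherwise (ii) gives $\operatorname{av}_Q|g|\ge B/(2C_0)$. Since $\min\{|g|,\tau\}\ge|g|\tau/B$, Jensen's inequality yields $\operatorname{av}_Q\min\{g^2,\tau^2\}\ge\tau^2/(4C_0^2)$. ∎

## Appendix B. Proof of the upper bound in Theorem 5

Here $X\sim\nu$. For $T\subseteq[d]$, the symbols $\mathrm E_{x_T}$ and $\mathrm P_{x_T}$ refer to integration over the other coordinates with $X_T$ fixed at $x_T$. They are defined for every $x_T$.

Call a feature $j$ *active at $x$* if $\sigma_j(x)>\varepsilon$. By Lemma 1, at most $K/\varepsilon$ features are active at any point. Also,
$$\sum_{S\text{ containing an inactive feature}}f_S(x_S)^2\le\sum_{j\text{ inactive}}\sigma_j(x)^2\le K\varepsilon.\tag{4}$$

*Step 1: truncation.* Let $p_S(x_S)$ be the probability under $\mathrm P_{x_S}$ that all features of $S$ are active. Put
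$$w_S:=f_S^2\,1\{p_S\ge1/2\}.$$
This is a function of $x_S$ alone. Since $f_S^2-w_S\le2f_S^2(1-p_S)$, inequality (4) gives
$$\sum_S\mathrm E(f_S^2-w_S)\le2K\varepsilon.\tag{5}$$
For nonempty $T$ with $|T|\le k$ and every $x_T$, Markov's inequality gives
$$\sum_{S\supseteq T}\mathrm P_{x_T}(w_S>0)\le2\,\mathrm E_{x_T}\#\{S\supseteq T:\text{ all of }S\text{ is active}\}\le2(2K/\varepsilon)^{k-|T|}.\tag{6}$$

Define
$$M_T(x_T):=\sum_{S\supseteq T}\mathrm E_{x_T}w_S.$$
Conditional expectations of this kind are familiar from Kim and Vu (2000). Call a nonempty set $T$ *heavy* if $\sup M_T>\varepsilon^2$. Let $V$ be the union of the heavy sets.

*Step 2: a moment comparison.* Suppose that $T$ is nonempty and that no proper superset of $T$ is heavy. Let $0\le v_S\le w_S$ be functions of $x_S$. Put $Z=\sum_{S\supseteq T}v_S$ and $\mu=\mathrm E_{x_T}Z$. We claim that
$$\mathrm E_{x_T}Z^{1/2}\ge\frac{\mu}{(\mu+2^k\varepsilon^2)^{1/2}}.\tag{7}$$

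Fix $S\supseteq T$ and condition on $X_S$. Group the terms $v_{S'}$ of $Z$ according to $T'=S\cap S'$. By independence, the group with $T'=T$ has conditional mean at most $\mu$. Each other group has conditional mean at most $M_{T'}(X_{T'})\le\varepsilon^2$. There are at most $2^k$ groups, so
$$\mathrm E_{x_T}Z^2=\sum_{S\supseteq T}\mathrm E_{x_T}[v_SZ]\le\mu(\mu+2^k\varepsilon^2).$$
Hölder's inequality gives $\mu^3\le(\mathrm E_{x_T}Z^{1/2})^2\,\mathrm E_{x_T}Z^2$, and (7) follows.

*Step 3: the approximation error.* Let $i\notin V$. Apply (7) with $T=\{i\}$ and $v_S=w_S$. Then $\mu=M_{\{i\}}(x_i)\le\varepsilon^2$ and $Z^{1/2}\le\sigma_i$. Hence $M_{\{i\}}(x_i)\le C\varepsilon\,\mathrm E_{x_i}\sigma_i$. Together with (5) and Lemma 1, this yields
$$\big\|f-\mathrm E[f\mid X_V]\big\|^2=\sum_{S\not\subseteq V}\|f_S\|^2\le2K\varepsilon+\sum_{i\notin V}\mathrm EM_{\{i\}}\le2K\varepsilon+C\varepsilon\sum_i\mathrm E\sigma_i\lesssim\varepsilon.$$

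*Step 4: the size of $V$.* Let $i\in V$. Choose a maximal heavy set $T\ni i$ and a point $x_T$ with $M_T(x_T)>\varepsilon^2$. Put $r=|T|-1$ and
$$\delta^2:=\frac{\varepsilon^2}{4(2K/\varepsilon)^{k-|T|}}\asymp\varepsilon^{k+1-r},\qquad v_S:=w_S\,1\{|f_S|>\delta\}.$$
By (6), passing from $w_S$ to $v_S$ lowers $M_T(x_T)$ by at most $\varepsilon^2/2$. Thus $\mu\ge\varepsilon^2/2$, and (7) gives
$$\mathrm E_{x_T}Z^{1/2}\ge c\varepsilon.\tag{8}$$

Let $Q\subseteq[0,1]^{T\setminus\{i\}}$ be a cube of side $h=(\delta/(2C_0))^{1/\alpha}$ that contains $x_{T\setminus\{i\}}$. If $r=0$, it is a single point of volume one. Fix the coordinates $y$ outside $T$, and let $S\supseteq T$. If $v_S(x_T,y)>0$, then $|f_S(x_T,y)|>\delta$, and Lemma 9(ii) gives
$$\operatorname{av}_{u\in Q}|f_S(x_i,u,y)|\ge\frac{|f_S(x_T,y)|}{2C_0}\ge\frac{v_S(x_T,y)^{1/2}}{2C_0}.$$
By convexity of the Euclidean norm,
$$\operatorname{av}_{u\in Q}\sigma_i(x_i,u,y)\ge\frac{Z(x_T,y)^{1/2}}{2C_0}.$$

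The function $\sigma_i^*$ does not depend on the $i$th coordinate, and it dominates $\sigma_i(x_i,u,y)$. Integrating over $u\in Q$ and over $y$, and using (8), we obtain
$$\mathrm E\sigma_i^*\ge c\,h^r\varepsilon\ge c\,\varepsilon^{1+r(k+1-r)/(2\alpha)}\ge c\,\varepsilon^{1+q_k/(2\alpha)}.$$
Since $\sum_i\mathrm E\sigma_i^*\le K$, the bound on $|V|$ follows. ∎

## Appendix C. Proofs of the upper bounds on the risk

**Proof of Lemma 8.** For a candidate $g$, let $h=g-f$. Let $L(g)$ be the sum of $h(X_i)^2-2\xi_ih(X_i)$ over the $n'$ samples, so that $\hat g$ minimizes $L$. Since $|h|\le2$,
$$\mathrm E\big[e^{-(h^2-2\xi h)/4}\mid X\big]=e^{-h^2/8}\le1-h^2/16.$$
Hence $\mathrm E\exp\{n'\|g-f\|^2/16-L(g)/4\}\le1$. Summing over the candidates and applying Jensen's inequality gives
$$\mathrm E\big[n'\|\hat g-f\|^2/16-L(\hat g)/4\big]\le\log N.$$
Finally, $\mathrm EL(\hat g)\le\min_l\mathrm EL(g_l)=n'\min_l\|g_l-f\|^2$. ∎

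**Proof of Proposition 6.** If $t\ge s$, then $g:=f$ belongs to $\mathcal G_t$ by (1).

If $t<s$, obtain $g$ from $f$ by deleting the components with $\|f_j\|_\infty\le1/t$. Each remaining component satisfies $t^{-1}\|f_j\|_{\mathcal H}\le\|f_j\|_\infty$, so $g\in\mathcal G_t$ by (1). Assumption 3 and (1) give $\|g-f\|^2\le2\Lambda/t$.

Let $\mathrm P_n$ denote the empirical mean. The definition of $\hat f_t$ gives
$$\mathrm E\|\hat f_t-f\|^2\le\|g-f\|^2+\mathrm E\sup_{h\in\mathcal G_t}(\Pi-\mathrm P_n)(h-f)^2+2\,\mathrm E\sup_{h\in\mathcal G_t}\mathrm P_n(\xi h).$$
The functions in $\mathcal G_t$ are bounded by five. By symmetrization and contraction, the last two terms are at most constant multiples of the Rademacher and Gaussian complexities of $\mathcal G_t$.

Apart from its constant term, $\mathcal G_t$ lies in four times the convex hull of
$$\bigcup_{j=1}^d\{h(x_j):\ \|h\|_\infty\le1,\ \|h\|_{\mathcal H}\le t\}.$$
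Taking a convex hull does not change either complexity. The union has sup-norm entropy at most $\log d+C(t/u)^{1/\alpha}$ at scale $u\le1$. Since $\alpha>1/2$, Dudley's integral bounds both complexities by $C\sqrt{(\log d+t^{1/\alpha})/n}$. ∎

**Proof of the upper bound in Theorem 2.** Proposition 6 with $t=\min\{s,(\Lambda^2n)^{\alpha/(2\alpha+1)}\}$ gives
$$R(\mathcal A_s,\Pi)\lesssim e_n+b_n,\qquad e_n:=a_n\min\{(sa_n)^{1/(2\alpha)},\ \Lambda^{1/(2\alpha+1)}\}.\tag{9}$$

We next prove, with an estimator that may depend on $\Pi$, that
$$R(\mathcal A_s,\Pi)\lesssim s(a_n^2+b_n^2).\tag{10}$$
Fix a set $V$ of $s$ features and let $m=\lceil n^{1/(2\alpha+1)}\rceil$. Let $A_j:\mathcal H\to L_2(\Pi)$ send $h$ to $h(x_j)$, and put $T=\sum_{j\in V}A_jA_j^*$.

Split each $A_jA_j^*$ after its $m$th eigenvalue. This writes $T$ as the sum of an operator of rank at most $sm$ and a positive operator of trace $O(sm^{1-2\alpha})$. By Weyl's inequality, the $(2sm)$th eigenvalue of $T$ is $O(m^{-2\alpha})$.

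Suppose that $V$ contains the support of $f$. Since $\sum_j\|f_j\|_{\mathcal H}^2\le s$, the function $f$ is within squared distance $O(sm^{-2\alpha})$ of the span of the constants and the leading $2sm$ eigenfunctions of $T$. Estimate the coefficients of $f$ in an orthonormal basis of this span by sample means. Each estimate has variance $O(1/n)$, because $\mathrm E[Y^2\mid X]\le2$. The risk is therefore $O(sa_n^2)$.

Compute this estimator on half of the sample for each of the at most $d^s$ sets $V$. Clip the results, and apply Lemma 8 to the other half. This proves (10).

It remains to compare with (2).

- If $sa_n\le1$ and $sb_n\le1$, use (10).
- If $sa_n\le1<sb_n$, then $e_n\le a_n<b_n$, so (9) is $O(b_n)$.
- If $sa_n>1$, the first term of (2) is $\min\{e_n,1\}\ge a_n$. Either $sb_n>1$, and the second term of (2) is $b_n$, or $b_n<a_n$. In both cases (9) and the trivial bound $R\le1$ suffice. ∎

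**Proof of Proposition 7.** We may assume that $\log(Dn)\le cn$, since the clipped estimator has error at most four.

For variables of bounded variance and $e^{-cn}\le\beta\le1/2$, a median of $O(\log(1/\beta))$ means has error $O(\sqrt{\log(1/\beta)/n})$ with probability at least $1-\beta$ [Lugosi and Mendelson (2019), Theorem 2]. There are $O((Dm)^k)$ coefficients, and each $Y\psi^\circ$ has variance at most two. Thus, with probability at least $1-1/n$, we have $|\tilde\theta_\psi-\theta_\psi|\le\zeta$ for all $\psi$. On this event,
$$|\hat\theta_\psi-\theta_\psi|\le3\min\{|\theta_\psi|,\zeta\}.$$

Put $\tau=m^{-\alpha}$. Every cube $Q$ has volume $|Q|\ge m^{-k}$, so $\zeta^2\lesssim\tau^2|Q|$. Let $g_S=\sum\hat\theta_\psi\psi$, where the sum runs over the basis functions of $S$. By Lemma 9(i) and (iii),
$$\int_Q(g_S-f_S)^2\lesssim\min\Big\{\int_Qf_S^2,\ \tau^2|Q|\Big\}\lesssim\int_Q\min\{f_S^2,\tau^2\}.$$

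At any point, at most $(2K/\varepsilon)^k$ sets $S$ consist of active features. Hence (4), with $\varepsilon=\tau^{2/(k+1)}$, gives the pointwise bound
$$\sum_S\min\{f_S^2,\tau^2\}\le K\varepsilon+(2K/\varepsilon)^k\tau^2\lesssim\tau^{2/(k+1)}\lesssim\Big(\frac{\log(Dn)}n\Big)^{\gamma_1}.$$

Replacing $g_S$ by $g_S^\circ$ does not increase its distance from $f_S$, and it makes the errors for different $S$ orthogonal. The omitted sets $S\not\subseteq V$ contribute $\|f-\mathrm E[f\mid X_V]\|^2$. The constant term and the exceptional event contribute $O(1/n)$, and clipping can only reduce the error. ∎

**Proof of the upper bound in Theorem 4.** Let $\varepsilon=(\log d/n)^{\gamma_2}$ and $D=\min\{d,\lceil C\varepsilon^{-1-q_k/(2\alpha)}\rceil\}$. Then $D\lesssim n$ and $D\log d/n\lesssim\varepsilon$.

Compute $\check f_V$ on half of the sample for all $V$ of size $D$. By Theorem 5 and Proposition 7, one of these candidates has risk $O((\log n/n)^{\gamma_1}+\varepsilon)$. Lemma 8, applied to the other half with $N\le d^D$, completes the proof. ∎

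## Appendix D. Proofs of the lower bounds

**Lemma 10.** *Let $\mathcal F$ be closed under multiplication by scalars in $[0,1]$. Suppose that it contains $N\ge2$ functions of squared norm $\eta$ whose pairwise squared distances are at least $\eta/2$. Then $R(\mathcal F,\Pi)\ge c\min\{\eta,\log N/n\}$.*

**Proof.** Scale the functions to squared norm $\min\{\eta,\log N/(8n)\}$. Each resulting law of the sample has Kullback–Leibler divergence at most $(\log N)/16$ from the law with $f=0$. Now apply Theorem 2.5 of Tsybakov (2009). ∎

We use two standard packing facts, both obtained by greedy selection.

- A symmetric set containing at least half of $\{\pm1\}^L$ has a subset of size at least $\max\{2,e^{cL}\}$ with pairwise Hamming distances at least $L/4$.
- For $p\ge16$, the set $[p]^D$ has a subset of size at least $p^{D/2}$ with pairwise Hamming distances at least $D/4$.

Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. Given an integer $m$, let $\varphi_c(x)=\varphi(mx-c+1)$ for $c\in[m]$. For a vector $c\in[m]^l$ with $l\le k$, let $\varphi_c$ be the tensor product.

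The $\varphi_c$ have disjoint supports, so any signed sum of them has $C^\alpha$ norm $O(m^\alpha)$. In one dimension the same bound holds for the $\mathcal H$ norm, by interpolation between integer orders.

The next lemma is a form of the Kahane–Salem–Zygmund inequality [Kahane (1985)].

**Lemma 11.** *Let $1\le l\le k$. At least half of the sign arrays $(\omega_{j,c})_{j\in[J]^l,\,c\in[m]^l}$ satisfy*
$$\sup_x\Big|\sum_{j,c}\omega_{j,c}\prod_{t=1}^l\varphi_{c_t}(x_{t,j_t})\Big|\le C\sqrt{J^{l+1}\log(2m)},$$
*where $x$ ranges over $[0,1]^{l\times J}$.*

**Proof.** Fix, for each of the $lJ$ coordinates, the interval of length $1/m$ that contains it. The sum is then multilinear in the $lJ$ values of the corresponding bumps. It is therefore bounded by its maximum over the values $\pm1$. This leaves $(2m)^{lJ}$ sums, each of $J^l$ independent signs when $\omega$ is uniform. Hoeffding's inequality and a union bound finish the proof. ∎

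### D.1. The first term of (3)

Take $k$ disjoint blocks of $J$ features. Let $f_\omega$ be $\delta$ times the sum in Lemma 11 with $l=k$, where
$$m=\lceil n^{1/(2\alpha+k)}\rceil,\qquad\delta=cm^{-\alpha},\qquad J=\big\lfloor(m^{2\alpha}/\log(2m))^{1/(k+1)}\big\rfloor.$$
For large $n$ we have $J\ge1$ and $kJ\le\sqrt n\le d$. For small $c$, Lemma 11 shows that $f_\omega\in\mathcal I_k$ for a symmetric set of at least half of the arrays $\omega$.

The $(Jm)^k$ terms of $f_\omega$ are orthogonal and have equal norms. The first packing fact therefore gives the family required by Lemma 10, with $\eta\asymp\delta^2J^k$ and $\log N\gtrsim(Jm)^k$. Since $m^k/n\asymp\delta^2$,
$$R(\mathcal I_k,\nu)\gtrsim\delta^2J^k\asymp n^{-\gamma_1}(\log n)^{-k/(k+1)}.$$

### D.2. The second term of (3) and the converse in Theorem 5

We use a smooth version of the address function [see Nisan and Szegedy (1994)]. Choose $r\le k-1$ with $r(k+1-r)=q_k$, and put $l=k-r$. For an integer $J\ge1$, set
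$$\delta=cJ^{-(l+1)/2},\qquad m=\lfloor J^{(l+1)/(2\alpha)}\rfloor,\qquad D=Jm^r\asymp J^{1+q_k/(2\alpha)}.$$

Reserve a set $A$ of $r$ address features, and $l-1$ blocks $(x_{t,j})_{j\in[J]}$ for $2\le t\le l$. From the remaining features form $D$ disjoint pools of size $p$, indexed by $[m]^r\times[J]$. A vector $v\in[p]^D$ selects one feature $v(c,j)$ from each pool.

Let $(W_j)_{j\in[J]^l}$ be signs given by Lemma 11 with one interval. Define
$$f_v(x)=\delta\sum_{c\in[m]^r}\varphi_c(x_A)\sum_{j\in[J]^l}W_j\,\varphi(x_{v(c,j_1)})\prod_{t=2}^l\varphi(x_{t,j_t}).$$
At any point at most one $\varphi_c(x_A)$ is nonzero, so $\|f_v\|_\infty\lesssim\delta J^{(l+1)/2}$. Each summand is a separate Hoeffding component, of $C^\alpha$ norm $O(\delta m^\alpha)$. Thus $f_v\in\mathcal I_k$ when the constant in $\delta$ is small.

By orthogonality, $\eta:=\|f_v\|^2\asymp\delta^2J^l\asymp1/J$. The components containing any one selected feature have total squared norm $\eta/D$.

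A function of at most $D/2$ features omits at least half of the selected features. Its squared distance from $f_v$ is therefore at least $\eta/2$. Taking $p=1$ and $J=\lceil1/\varepsilon\rceil$ proves the converse in Theorem 5.

Next, $\|f_v-f_{v'}\|^2$ equals $2\eta/D$ times the Hamming distance between $v$ and $v'$. For $p\ge16$, the second packing fact and Lemma 10 give
$$R\gtrsim\min\{1/J,\ D\log p/n\}.\tag{11}$$
Take $J=\lceil(n/\log d)^{\gamma_2}\rceil$, so that $D\lesssim n$. If $d\ge n^3$, we can take $p\ge\sqrt d$, and the right side of (11) is at least $c(\log d/n)^{\gamma_2}$. If $d<n^3$, this term is dominated by the bound of Section D.1, because $\gamma_2>\gamma_1$. This completes the proof of Theorem 4. ∎

### D.3. The lower bound in Theorem 2

*The first term.* Let $g\le\Lambda$ be a positive integer, and put
$$\rho=g^{1/(2\alpha+1)}a_n,\qquad m=\lceil(g^2n)^{1/(2\alpha+1)}\rceil.$$
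Then $gm^{-\alpha}\asymp\rho$ and $m/n\asymp\rho^2$. Let $G$ be an integer with $1\le G\le\min\{s/g,1/\rho\}$.

Take disjoint groups $B_1,\dots,B_G$ of $g$ features. Under $\Pi$, let the features within each group be equal. Let their common values and all remaining features be independent and uniform. The Cauchy–Schwarz inequality shows that $\Pi\in\mathcal D(\Lambda)$. If $g=1$, then $\Pi=\nu$.

For signs $\omega$ and a small constant $c_0$, define
$$f_\omega(x)=\frac{c_0\rho}{g}\sum_{i=1}^G\sum_{j\in B_i}\sum_{c=1}^m\omega_{i,c}\,\varphi_c(x_j).$$
This function has $gG\le s$ components, each of $\mathcal H$ norm $O(c_0\rho m^\alpha/g)=O(c_0)$. Also $\|f_\omega\|_\infty\le c_0\rho G\le1$. Hence $f_\omega\in\mathcal A_s$.

Under $\Pi$, the $Gm$ terms indexed by $(i,c)$ are orthogonal and have equal norms. Lemma 10 applies with $\eta\asymp G\rho^2$ and $\log N\gtrsim Gm$, and it gives
$$R(\mathcal A_s,\Pi)\gtrsim G\rho^2.$$

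If $sa_n\le1$, choose $g=1$ and $G=s$, which gives $sa_n^2$. Otherwise choose
$$g=\big\lfloor\min\{\Lambda,\ (sa_n)^{(2\alpha+1)/(2\alpha)},\ a_n^{-(2\alpha+1)}\}\big\rfloor.$$
Then $\rho\le1$ and $g/\rho=g^{2\alpha/(2\alpha+1)}/a_n\le s$, so $G=\lfloor1/\rho\rfloor$ is allowed. The resulting bound is of order $\rho\asymp\min\{e_n,1\}$, with $e_n$ as in (9). In both cases this is the first term of (2).

*The second term.* Suppose that $d\ge n^3$. Use the construction of Section D.2 under $\nu$, with $r=0$, $l=1$ and $D=J=\lfloor\min\{s,1/b_n\}\rfloor$. The functions $f_v$ have $J\le s$ components, each a small multiple of $\varphi$, so they belong to $\mathcal A_s$. By (11),
$$R(\mathcal A_s,\nu)\gtrsim Jb_n^2\asymp\min\{sb_n^2,b_n\}.$$
If $d<n^3$, then $b_n\lesssim a_n$, and the first term of (2) dominates the second. ∎
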